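\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\allowdisplaybreaks

\begin{document}

\title{Sharp Channel-Noise Bounds and the SNR Floor\\ of Bayesian Over-the-Air FedAvg}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wireless federated averaging Langevin dynamics (WFALD), due to Zhang, Liu, Simeone and Zhu, samples a posterior by using uplink noise as Langevin noise. Under a power constraint the channel supplies too much noise. The excess arrives only at aggregation steps, and its size depends on the current particles. The known bound on the squared 2-Wasserstein error is linear in the average excess. We prove that a small excess costs only its square, uniformly in the aggregation rate $p$, and that the resulting channel term is optimal up to a universal constant. The bounded-gradient assumption is not needed. We then analyze the feedback between the particles and the power control, and determine the worst-case stability threshold in the signal-to-noise ratio (SNR) up to a universal constant. At high SNR, the worst-case error floor with the best learning rate has exact order $\log(1+p\sqrt{\SNR})/(p\,\SNR)$. A change in the transmitted signal removes this floor at every SNR.
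\end{abstract}

\section{Introduction}

\emph{Bayesian learning} describes uncertainty by a posterior distribution, which is commonly sampled with \emph{stochastic gradient Langevin dynamics} (SGLD) \cite{WT}. When the data reside on wireless devices, two techniques lower the cost of communication. \emph{Federated averaging} (FedAvg) \cite{FedAvg} takes several local steps per round, and \emph{over-the-air computing} \cite{AirComp} lets the channel add up the transmitted vectors. This paper asks how accurate a sampler built on both techniques is at a given SNR.

For noiseless links, \emph{federated averaging Langevin dynamics} (FALD) was proposed in \cite{Deng} and analyzed with random aggregation times in \cite{Plassier}. With learning rate $\eta$, aggregation rate $p$ and independent local noise, the bound of \cite{Plassier} on the 2-Wasserstein error $W_2$ has order $\sqrt{\eta/p}$. Federated samplers of Hamiltonian type \cite{Liang} form a separate line of work. In the centralized setting, errors of order $\eta$ are now known without a Lipschitz Hessian. They were obtained by Pedrotti and Whalley \cite{PeW} for exact gradients, and by Paulin and Whalley \cite{PaW1,PaW2} for gradient noise with four moments. All these results assume that the injected noise has exactly the right variance.

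With \emph{channel-driven sampling} \cite{WFLMC}, the variance is too large whenever the power constraint is active. Zhang, Liu, Simeone and Zhu \cite{WFALD} combined channel-driven sampling with FALD to obtain WFALD. Their Theorem 1 is the closest earlier result and, to our knowledge, the best available for this protocol. Like \cite{WFLMC}, it treats the excess variance as a given sequence and pays for it linearly. It also contains a mini-batch term that persists as $\eta\to0$. Finally, it assumes both strong convexity and bounded gradients on $\mathbb{R}^d$, which no function satisfies.

Our contributions are the following.
\begin{itemize}
\item \textbf{Optimal channel term:} If aggregation steps carry a relative excess variance $\delta$, the cost in $W_2^2$ is proportional to $(\sqrt{1+p\delta}-1)^2$, compared with $p\delta$ in \cite{WFALD}. The excess may depend on the particles in any way (Theorem~\ref{th:main}). A lower bound matches this term in all of its parameters (Theorem~\ref{th:lower}).
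\item \textbf{Stability threshold and SNR floor:} We bound the excess that the power control actually produces (Theorem~\ref{th:loop}). This leads to matching upper and lower bounds on the SNR needed for stability, and on the error floor as a joint function of the SNR and $p$ (Theorem~\ref{th:floor}).
\item \textbf{Removing the floor:} If devices send accumulated gradients and the server knows their noise seeds, then every accuracy can be reached at every SNR (Proposition~\ref{pr:inc}).
\end{itemize}

\section{System Model}

We use the system of \cite{WFALD}, with one server and $K$ devices.

\subsection{Learning Problem}
Device $k$ holds a cost $f_k:\mathbb{R}^d\to\mathbb{R}$. The target is the posterior $\pi\propto e^{-f}$, where $f=\sum_kf_k$ has minimizer $\theta^*$. For vectors indexed by the devices, we write $\bar x=\frac1K\sum_kx_k$ and $x_k^\perp=x_k-\bar x$.

\subsection{Federated Averaging Langevin Dynamics}
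All devices start from the same particle $\theta^{[0]}$, which has a finite second moment. At iteration $s$, device $k$ computes
\[
v_k^{[s]}=\theta_k^{[s]}-\eta\big(\nabla f_k(\theta_k^{[s]})+\zeta_k^{[s]}\big),
\]
where $\zeta_k^{[s]}$ is the mini-batch error. A common Bernoulli variable $B^{[s]}$ with mean $p\in(0,1]$, called $p_c$ in \cite{WFALD}, is then drawn. If $B^{[s]}=0$, each device sets $\theta_k^{[s+1]}=v_k^{[s]}+\sqrt{2\eta}\,\xi_k^{[s]}$ with independent $\xi_k^{[s]}\sim\cN(0,I)$. If $B^{[s]}=1$, all devices should restart from $\bar v^{[s]}$ plus a common $\cN(0,\frac{2\eta}{K}I)$ vector. We abbreviate
\[
q=1-p,\qquad \tau=\eta/p,\qquad \nu=\sqrt{2\eta/K}.
\]
As in \cite{Plassier,WFALD}, performance is measured through the law $\pi^{[s]}$ of the averaged particle $\bar\theta^{[s]}$.

\subsection{Communication Model}
When the devices send signals $x_k$ with $\|x_k\|^2\le P$, the server receives $\sum_kh_k^{[s]}x_k$ plus $\cN(0,N_0I)$ noise. The gains $h_k^{[s]}$ are known, the downlink is noiseless, and $\SNR=P/(dN_0)$. Within an iteration, the mini-batches and gains are drawn first. The variable $B^{[s]}$ and the Gaussian noises are drawn afterwards, independently of each other and of everything before.

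\subsection{Assumptions on the Local Cost Function}
\begin{assumption}[Smoothness and Strong Convexity]\label{as:f}
Each $f_k$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We put $\kappa=L/\mu$.
\end{assumption}
\begin{assumption}[Gradient Noise]\label{as:g}
Given the previous iterations, the errors $\zeta_k^{[s]}$ are centered and independent across devices, with $\E\|\zeta_k^{[s]}\|^2\le\sigma_k^2<\infty$ and $\E\|\zeta_k^{[s]}\|^4\le\varsigma_k^4$, where $\varsigma_k\in[\sigma_k,\infty]$. We put $\sigma^2=\frac1K\sum_k\sigma_k^2$ and $\varsigma^4=\frac1K\sum_k\varsigma_k^4$.
\end{assumption}
Taking $\varsigma_k=\infty$ leaves only the variance bound used in \cite{WFALD}. The role of the gradient bound $G$ of \cite{WFALD} is played by the finite quantity
\[
G_*^2=\frac1K\sum_k\|\nabla f_k(\theta^*)\|^2+\frac{Ld}{K}.
\]
The symbol $\lesssim$ hides a universal constant. A \emph{model constant}, including one hidden in $O(\cdot)$, may depend on the costs and on $\mu,L,d,K,\sigma,\varsigma,\theta^{[0]}$. It never depends on $\eta$, $p$, $\SNR$ or $s$.

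\section{Wireless Federated Averaging Langevin Dynamics}

\subsection{Signal Design and Power Control}
In WFALD \cite{WFALD}, device $k$ sends $\alpha^{[s]}v_k^{[s]}/h_k^{[s]}$ at an aggregation step, and the server divides the received signal by $K\alpha^{[s]}$, where
\[
\alpha^{[s]}=\min\Big\{\sqrt{N_0/(2\eta K)},\ \min_k\sqrt P\,|h_k^{[s]}|/\|v_k^{[s]}\|\Big\}.
\]
The result is $\bar v^{[s]}$ plus Gaussian noise of variance $\nu^2(1+\delta^{[s]})$ per coordinate, with \emph{relative excess}
\begin{equation}\label{eq:delta}
\delta^{[s]}=\Big(\max_k\frac{\|v_k^{[s]}\|^2}{R^2|h_k^{[s]}|^2}-1\Big)_+,\qquad R^2=2\eta Kd\,\SNR .
\end{equation}
The residual noise power of \cite{WFALD} is $\beta^{[s]}=\nu^2\delta^{[s]}$. We define $\delta^{[s]}$ at every iteration, whether or not aggregation follows. The mean of the local Gaussian noises is independent of their deviations from it, so both kinds of step are described by
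\begin{equation}\label{eq:rec}
\theta_k^{[s+1]}=(1-B^{[s]})\big(v_k^{[s]}+\sqrt{2\eta}\,\xi_k^{\perp[s]}\big)+B^{[s]}\bar v^{[s]}+\nu\sqrt{1+B^{[s]}\delta^{[s]}}\;\xi^{[s]},
\end{equation}
where $\xi^{[s]}\sim\cN(0,I)$ is independent of $\xi^{\perp[s]}$.

\subsection{Convergence Analysis}
Call an excess sequence \emph{admissible} if each $\delta^{[s]}$ is nonnegative, integrable, and determined before $B^{[s]}$ and the Gaussian noises of iteration $s$ are drawn. Define
\[
\Phi(x)=(\sqrt{1+x}-1)^2,\qquad\text{so that}\qquad \tfrac16\min\{x,x^2\}\le\Phi(x)\le\min\{x,x^2/4\}.
\]
All proofs are in the Appendix.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:f} and \ref{as:g} hold, with $0<\eta\le1/L$ and $0<p\le1$. For every admissible excess sequence and every $s\ge1$, recursion \eqref{eq:rec} satisfies
\begin{equation}\label{eq:main}
W_2^2(\pi^{[s]},\pi)\lesssim(1-\eta\mu)^sW_2^2(\pi^{[0]},\pi)+\frac{d}{K\mu}\max_{j<s}\E\,\Phi(p\delta^{[j]})+\cE_1+\cE_2,
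\end{equation}
where
\[
\cE_1=\frac{\eta^2L^2d+\min\{\eta\sigma^2,\eta^2\varsigma^4\}}{K\mu},\qquad
\cE_2=\kappa q\tau\Big[d\min\{1,KL\tau\}+\tau G_*^2+\eta\sigma^2\Big].
\]
\end{theorem}

For $K\ge2$, $\eta\le1/L$ and a constant excess $\delta$, the stationary terms compare as follows, up to universal constants.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Source of error & \cite[Theorem 1]{WFALD} & Theorem \ref{th:main}\\\hline
Channel & $p\delta\,d/(K\mu)$ & $\min\{p\delta,p^2\delta^2\}\,d/(K\mu)$\\
Discretization & $\kappa^2\eta d$ & $\kappa\eta^2Ld/K$\\
Mini-batches & $\sigma^2/\mu^2+\kappa^2\tau\eta\sigma^2$ & $\min\{\eta\sigma^2,\eta^2\varsigma^4\}/(K\mu)+\kappa q\tau\eta\sigma^2$\\
Local Gaussian noise & $\kappa^2\tau d$ & $\kappa q\tau d\min\{1,KL\tau\}$\\
Heterogeneity & $\kappa^2\tau^2G^2$ & $\kappa q\tau^2G_*^2$
\end{tabular}
\end{center}
For $\varsigma<\infty$, the limiting error is therefore $W_2=O(\eta/p+p\delta)$. At $\delta=0$ this improves the order $\sqrt{\eta/p}$ of \cite{Plassier}. At $\delta=0$ and $p=1$ it reduces to the centralized rate of \cite{PeW,PaW2}, whose estimates we use. Note that \cite{WFALD} allows $\eta\le2/L$, and that \cite{Plassier,PaW2} allow the gradient noise to grow with the particle. We do not treat these two extensions.

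The main difficulty is to place $p$ \emph{inside} $\Phi$. Driving WFALD and an ideal chain with the same Gaussian vectors gives $p\,\Phi(\delta)$, which for $\delta=1$ has order $p$ rather than $p^2$. The rare bursts of noise must be averaged over time, even though their sizes depend on the trajectory. Lemma~\ref{le:couple} does this by passing them through an auxiliary Gaussian vector of variance $1/p$.

\subsection{Analysis of the Power Control Loop}
Rule \eqref{eq:delta} creates feedback: large particles force a small gain, and the resulting noise enlarges the particles. Put
\[
A_0=\|\theta^{[0]}-\theta^*\|+\frac{\max_k\|\nabla f_k(\theta^*)\|}{\mu}+\sqrt{\frac{2d}{\mu}}+2\sqrt{\frac{\log K}{\mu}},\qquad A=A_0+\|\theta^*\|.
\]
\begin{assumption}\label{as:h}
The initial particle is deterministic, $\varsigma<\infty$, and $|h_k^{[s]}|\ge1$ for all $k$ and $s$.
\end{assumption}
Any other positive lower bound on the gains can be absorbed into the SNR.

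\begin{theorem}\label{th:loop}
Let Assumptions \ref{as:f}--\ref{as:h} hold, let $\eta\le p/L$, and suppose that
\begin{equation}\label{eq:stab}
\SNR\ge\frac{192\,p}{\eta\mu K^2}.
\end{equation}
Then the excess \eqref{eq:delta} satisfies, for all $s$,
\[
\|\delta^{[s]}\|_{L^2}\le\Delta:=\frac{1}{R^2}\Big[24A^2e^{-\mu(R^2-3A^2)_+/24}+\frac{108\sqrt K\,\eta\varsigma^2}{\mu}\Big].
\]
Consequently, WFALD obeys
\[
W_2^2(\pi^{[s]},\pi)\lesssim(1-\eta\mu)^sW_2^2(\pi^{[0]},\pi)+\frac{d\,p^2\Delta^2}{K\mu}+\cE_1+\cE_2 .
\]
\end{theorem}
No quantity in this bound depends on the trajectory.

\section{Lower Bounds and the SNR Floor}

\subsection{Gaussian Models}
Consider the costs
\begin{equation}\label{eq:gauss}
f_k(\theta)=\tfrac12\lambda_k\|\theta-c_k\|^2,\qquad \mu\le\lambda_k\le L,
\end{equation}
for which $\pi=\cN(\theta^*,(K\bar\lambda)^{-1}I)$. Let $\theta_\tau$ be the average of the $c_k$ with weights proportional to $\lambda_k/(1+q\tau\lambda_k)$.

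\begin{theorem}\label{th:lower}
Consider \eqref{eq:gauss} under Assumption \ref{as:g}, with $\eta\le1/L$.

(a) For every admissible excess sequence, with $\underline\delta=\liminf_s\E\delta^{[s]}$,
\[
\liminf_{s\to\infty}W_2^2(\pi^{[s]},\pi)\ge\|\theta_\tau-\theta^*\|^2+\frac{d}{K\bar\lambda}\,\Phi\Big(p\underline\delta+\frac{\eta\bar\lambda}{2}\Big).
\]

(b) Under rule \eqref{eq:delta} with unit gains, if $\eta\bar\lambda\le1/2$ and $\SNR<p/(6\eta\bar\lambda K^2)$, then $W_2(\pi^{[s]},\pi)$ diverges exponentially.
\end{theorem}

Take $\lambda_k=\mu$ for all $k$. With a constant excess, part (a) shows that the channel term of \eqref{eq:main} is optimal up to a universal constant for all $d,K,\mu,p,\delta$. Part (b) shows the same for condition \eqref{eq:stab} when $\eta\mu\le1/2$. In particular, at fixed SNR and $p$, WFALD diverges if the learning rate is too \emph{small}.

\subsection{The Error Floor}
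Accuracy thus cannot be improved indefinitely by lowering $\eta$. Define the floor of WFALD as
\[
\varepsilon(\SNR,p)=\inf_{0<\eta\le1/L}\ \limsup_{s\to\infty}W_2(\pi^{[s]},\pi).
\]

\begin{theorem}\label{th:floor}
Under Assumptions \ref{as:f}--\ref{as:h}, there are model constants $C_1$ and $S_0\ge1$ such that, for all $\SNR\ge S_0$ and all $p\in(0,1]$,
\begin{equation}\label{eq:floor}
\varepsilon(\SNR,p)\le C_1\,\frac{\log(1+p\sqrt{\SNR})}{p\,\SNR}.
\end{equation}
Conversely, let $d\ge1$, $K\ge2$ and $L>\mu$. Take unit gains and the model \eqref{eq:gauss} with $\lambda_1=L$, $c_1\ne0$, and $\lambda_k=\mu$, $c_k=0$ for $k\ge2$. Then the reverse inequality holds with a positive model constant for all $\SNR\ge1$ and all $p$, even with exact gradients.
\end{theorem}

The floor has order $\SNR^{-1/2}$ for all $p\le\SNR^{-1/2}$, and falls to $(\log\SNR)/\SNR$ at $p=1$. It was observed in \cite{WFALD} that, at a fixed learning rate, frequent aggregation can be harmful. The right side of \eqref{eq:floor} decreases in $p$. Hence, at high SNR and with a tuned learning rate, $p=1$ gives the best worst-case order.

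\subsection{Removing the Floor}
The floor arises because power is spent on information that the server could already have. Suppose that the server knows the seeds of the local Gaussian noises. Let $s_0\le s$ be the iteration that follows the last aggregation, with $s_0=0$ if there has been none. Device $k$ sends
\[
\tilde v_k^{[s]}=-\eta\sum_{j=s_0}^{s}\big(\nabla f_k(\theta_k^{[j]})+\zeta_k^{[j]}\big)
\]
in place of $v_k^{[s]}$, and the server adds back the known average of $v_k^{[s]}-\tilde v_k^{[s]}$. Recursion \eqref{eq:rec} still holds, with $\tilde v_k$ replacing $v_k$ in \eqref{eq:delta}. For $p=1$ this is the gradient transmission of \cite{WFLMC}.

\begin{proposition}\label{pr:inc}
There is a universal $c_0>0$ such that, under Assumptions \ref{as:f}--\ref{as:h} and for $L\tau\le\min\{1,c_0K^2\SNR/\kappa\}$, this scheme satisfies
\[
p\sup_s\|\delta^{[s]}\|_{L^2}\lesssim\frac{\tau\,(L^2A_0^2+\kappa\sqrt K\varsigma^2)}{Kd\,\SNR}.
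\]
\end{proposition}
By Theorem~\ref{th:main}, the limiting error is $O(\tau(1+1/\SNR))$. At every SNR and every $p$, accuracy $\epsilon\le1/2$ is therefore reached after an expected number $ps=O\big((1+1/\SNR)\epsilon^{-1}\log(1/\epsilon)\big)$ of rounds.

\section{Conclusion}
We have determined the cost of excess channel noise in WFALD, the SNR needed for stability, and the order of the error floor. The first two are sharp up to universal constants. The floor is sharp in the SNR and the aggregation rate, but we have not optimized its dependence on $d$, $K$ and $\kappa$. That question remains open, as does the analysis of the power control loop under deep fading.

\appendix

\subsection{Tools}
Besides standard Gaussian concentration, we use the following results. In (T1) and (T3), $F$ is a $C^2$ function with $mI\preceq\nabla^2F\preceq\Lambda I$, and $\pi_F\propto e^{-F}$.

(T1) \cite[Theorem 1]{PeW} For $\gamma\le1/\Lambda$, the invariant law of the chain $x\mapsto x-\gamma\nabla F(x)+\sqrt{2\gamma}\,\xi$ is within $W_2$ distance $6\gamma\Lambda\sqrt{d/m}$ of $\pi_F$.

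(T2) \cite[Theorem G.3]{PaW1}, in the form used in \cite[proof of Theorem 1]{PaW2}. If $V$ is centered and independent of $g\sim\cN(0,I)$, then the squared $W_2$ distance between the laws of $g+V$ and $g$ is at most $\frac14\E\|V\|^4$.

(T3) \cite{BL} $\Var_{\pi_F}(\psi)\le\int\nabla\psi^{\sf T}(\nabla^2F)^{-1}\nabla\psi\,d\pi_F$. In particular, $\pi_F$ has Poincar\'e constant at most $1/m$.

(T4) \cite[Theorem 8.3.1]{AGS} If a weakly continuous curve of laws with finite second moments solves $\partial_t\pi_t+\dv(\pi_tb_t)=0$, then $W_2(\pi_0,\pi_1)\le\int_0^1\|b_t\|_{L^2(\pi_t)}dt$.

Under Assumption \ref{as:f}, $\nabla f_k(x)-\nabla f_k(y)=H(x-y)$ for some symmetric $H$ with $\mu I\preceq H\preceq LI$. For $\eta\le1/L$, the gradient step is thus a $(1-\eta\mu)$-contraction. Moreover, if $U=x-y+Q$, convexity of the square in an eigenbasis of $H$ gives
\begin{equation}\label{eq:step}
\|U-\eta(\nabla f_k(x)-\nabla f_k(y))\|^2=\|(I-\eta H)U+\eta HQ\|^2\le(1-\eta\mu)\|U\|^2+\eta L\|Q\|^2 .
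\end{equation}
We split errors into martingale increments and telescoping terms. This device is due to Gordin \cite{Gordin}, and its combination with \eqref{eq:step} is taken from \cite{PeW}.

\subsection{Coupling the Channel Noise}
Fix a time horizon. Let $\bar x$ and $\bar\Phi$ be the maxima of $\E[p\delta^{[j]}]$ and $\E\Phi(p\delta^{[j]})$ over the iterations before it, and put $\omega=\min\{\eta\sigma^2,\eta^2\varsigma^4\}$. We drop the index $[s]$ and mark iteration $s+1$ by a superscript $+$. The vector $V=-\eta\bar\zeta/\nu$ has conditional moments $\E\|V\|^2\le\eta\sigma^2/2$ and $\E\|V\|^4\le\frac34\eta^2\varsigma^4$.

Smoothing with an auxiliary Gaussian is familiar from martingale central limit theorems \cite{Bolt}, and the conditional optimal coupling used for $V$ below follows \cite{PaW2}.

\begin{lemma}[Averaging of Noise Bursts]\label{le:couple}
Recursion \eqref{eq:rec} can be realized on a space with a filtration $(\cG_s)$ and i.i.d.\ standard Gaussian vectors $\xi'^{[s]}$ such that
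\begin{equation}\label{eq:dec}
\sqrt{1+B\delta}\,\xi+V-\xi'=M_1+\rho-\rho^+ .
\end{equation}
Here $\rho^{[s]}$ is $\cG_s$-measurable, $\rho^{[0]}=0$, $\E[M_1|\cG_s]=0$, and up to the horizon
\[
\E\|M_1\|^2\le6d\bar\Phi+3\omega,\qquad \E\|\rho\|^2\le(24d\bar x+8\eta\sigma^2)/p .
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Let $\cF_s$ be the history of the protocol before iteration $s$, and let $\cG_s$ also contain all earlier auxiliary variables. We carry two vectors $Z$ and $Z'$, both initially equal to one independent standard Gaussian vector.

Given $\cG_s$, draw the mini-batches and gains, and hence $(\zeta,\delta)$, from their conditional law given $\cF_s$. Draw an independent $g\sim\cN(0,I)$. Next draw $g'$ so that, given $\cG_s$, the pair $(g+V,g')$ is an optimal coupling with $g'\sim\cN(0,I)$. A measurable choice exists by \cite[Corollary 5.22]{Villani}. By (T2) and comparison with the trivial coupling,
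\begin{equation}\label{eq:gg}
\E\|g+V-g'\|^2\le\omega,\qquad \E\|g-g'\|^2\le4\E\|V\|^2\le2\eta\sigma^2 .
\end{equation}
Finally, draw $u\sim\cN(0,I)$, $B$ and $\xi^\perp$ independently. With $n=1/p$ and $a=1+B\delta$, put
\[
\ell=\sqrt{n+a},\quad \ell_0=\sqrt{n+1},\quad \ell_1=\sqrt{n+1+\delta},\quad \bar\ell=q\ell_0+p\ell_1,\quad b=\sqrt{\bar\ell^2-n},
\]
and define
\begin{equation}\label{eq:rot}
\Gamma=\frac{\sqrt n\,Z+bg}{\bar\ell},\qquad \xi=\frac{\sqrt a\,\Gamma+\sqrt n\,u}{\ell},\qquad Z^+=\frac{\sqrt n\,\Gamma-\sqrt a\,u}{\ell}.
\end{equation}
Define $(\xi',Z'^+)$ from $(Z',g',u)$ by the same formulas with $\delta=0$.

\emph{Marginal laws.} Suppose that $Z$ is standard Gaussian and independent of $\cF_s$. Condition on $\cF_s$, the mini-batches, the gains, $B$ and $\xi^\perp$. Then $Z,g,u$ are independent standard Gaussians. So are $\Gamma,u$, and by rotation so are $\xi,Z^+$. Thus $\xi$ is a valid fresh noise in \eqref{eq:rec}, and $Z^+$ is independent of $\cF_{s+1}$. This closes the induction.

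Also, $g',u,B,\xi^\perp$ are mutually independent and independent of $\cG_s$. The same rotation argument shows that the $\xi'^{[s]}$ are i.i.d.\ standard Gaussians, and that $Z'^{[s]}$ is standard Gaussian and independent of $(\xi'^{[j]})_{j<s}$.

\emph{Martingale part.} By \eqref{eq:rot},
\[
\sqrt a\,\xi+\sqrt n\,Z^+=\ell\Gamma=\sqrt n\,Z+bg+(\ell-\bar\ell)\Gamma,\qquad \xi'+\sqrt n\,Z'^+=\sqrt n\,Z'+g'.
\]
Subtraction gives \eqref{eq:dec} with
\[
\rho=\sqrt n\,(Z-Z'),\qquad M_1=(b-1)g+(\ell-\bar\ell)\Gamma+(g+V-g').
\]
Each term of $M_1$ is centered given $\cG_s$. For the middle term, the reason is that $\Gamma$ does not involve $B$, while $\bar\ell$ is the mean of $\ell$ over $B$. Concavity of the square root yields
\begin{equation}\label{eq:ell}
1\le b\le\sqrt{1+p\delta},\qquad \ell_1-\ell_0\le\sqrt{n+\delta}-\sqrt n=\sqrt{n\,\Phi(p\delta)} .
\end{equation}
The first two terms have second moments $d\,\E(b-1)^2$ and $d\,pq\,\E(\ell_1-\ell_0)^2$, each at most $d\bar\Phi$. With \eqref{eq:gg}, this proves the bound on $M_1$.

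\emph{Telescoping part.} Write $Z^+=e_1Z+e_2g+e_3u$, where
\[
e=(\cos\vartheta_1\cos\vartheta_2,\ \cos\vartheta_1\sin\vartheta_2,\ -\sin\vartheta_1),\qquad \tan\vartheta_1=\sqrt{pa},\quad \tan\vartheta_2=b\sqrt p .
\]
Let $e'$ be the value of $e$ at $a=b=1$, so that $e_1'=1/(1+p)$ and $e_2'^2\le p$. Then
\[
Z^+-Z'^+=e_1'(Z-Z')+X,\qquad X=(e_1-e_1')Z+(e_2-e_2')g+(e_3-e_3')u+e_2'(g-g').
\]
Since $\arctan$ is 1-Lipschitz, $\|e-e'\|\le\sqrt p\,(\sqrt a-1+b-1)$, and so $\E\|e-e'\|^2\le4p\bar x$. The vector $e$ is independent of $(Z,g,u)$. Hence \eqref{eq:gg} gives
\[
\E\|X\|^2\le8pd\bar x+4p\eta\sigma^2 .
\]
Next, $e_1=n/(\ell\bar\ell)$ implies $0\le e_1'-e_1\le(\ell+\bar\ell-2\ell_0)/\sqrt n$. By \eqref{eq:ell}, the mean of this bound over $B$ is at most $2p\sqrt{p\delta}$. Therefore $\hat X=\E[X|\cG_s]=\E[e_1-e_1'|\cF_s]\,Z$ satisfies $\E\|\hat X\|^2\le4p^2d\bar x$. Young's inequality, with $e_1'/(1-e_1')=1/p$, gives
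\begin{align*}
\E\|Z^+-Z'^+\|^2&\le e_1'\E\|Z-Z'\|^2+\E\|\hat X\|^2/p+\E\|X\|^2\\
&\le e_1'\E\|Z-Z'\|^2+p\,(12d\bar x+4\eta\sigma^2).
\end{align*}
As $1-e_1'\ge p/2$, the bound on $\rho$ follows.
\end{proof}

\subsection{Smoothing the Cost}
Independent local noise makes the averaged particle follow a smoothed cost. The next lemma bounds the effect on the target.

\begin{lemma}[Bias of Gaussian Smoothing]\label{le:smooth}
Let $T\ge0$ be square integrable and independent of $g\sim\cN(0,I)$. Put $\tilde f(x)=\E f(x+\sqrt{2T}g)$, $\tilde\pi\propto e^{-\tilde f}$ and $\Lambda=KL$. Then $W_2^2(\tilde\pi,\pi)\le2\kappa d\,\E T$. If $\Lambda\E T\le1$, then also $W_2^2(\tilde\pi,\pi)\le20\kappa\Lambda d\,\E T^2$.
\end{lemma}

\begin{proof}
Let $m=K\mu$. The inequality $\langle U,H(U-Q)\rangle\ge\frac12\langle U,HU\rangle-\frac12\langle Q,HQ\rangle$ gives
\[
\langle x-y,\nabla\tilde f(x)-\nabla f(y)\rangle\ge\tfrac m2\|x-y\|^2-\Lambda d\,\E T .
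\]
Drive the two stationary Langevin diffusions with one Brownian motion. Their mean squared distance $D$ satisfies $\dot D\le-mD+2\Lambda d\,\E T$, which proves the first bound.

By that bound, convolving $f$ with a narrow Gaussian moves $\pi$ and $\tilde\pi$ arbitrarily little. We may thus assume that $f$ is smooth, with bounded derivatives of each order at least two. For $t\in[0,1]$, put
\[
x_t=x+\sqrt{2tT}g,\quad F(x)=\E f(x_t),\quad b(x)=\E[T\nabla f(x_t)],\quad \psi=\langle b,\nabla F\rangle,\quad \pi_t\propto e^{-F}.
\]
The heat equation gives $\partial_tF=\dv b$, whence
\[
\partial_t\pi_t=-\dv(\pi_tb)-\pi_t\,(\psi-\E_{\pi_t}\psi).
\]
By the Poincar\'e inequality and the Riesz representation theorem, $\pi_t(\psi-\E_{\pi_t}\psi)=\dv(\pi_tb')$ for a field with $\|b'\|_{L^2(\pi_t)}^2\le\Var_{\pi_t}(\psi)/m$.

Integration by parts gives $\|\nabla F\|^2_{L^2(\pi_t)}\le\Lambda d$. The vector $\nabla f(x_t)$ has mean $\nabla F(x)$ and total variance at most $2\Lambda^2d\,\E T\le2\Lambda d$. By Cauchy--Schwarz, $\|b\|^2_{L^2(\pi_t)}\le3\Lambda d\,\E T^2$.

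Now $\nabla\psi=Hb+\Psi\nabla F$, where $H=\E\nabla^2f(x_t)=\nabla^2F$ and $\Psi=\E[T\nabla^2f(x_t)]$. The matrix $\E\big[\big(\begin{smallmatrix}1&T\\T&T^2\end{smallmatrix}\big)\otimes\nabla^2f(x_t)\big]$ is positive semidefinite. Its Schur complement shows that $\Psi H^{-1}\Psi\preceq\Lambda\,\E T^2\,I$. So (T3) yields
\[
\Var_{\pi_t}(\psi)^{1/2}\le(\sqrt3+1)\Lambda\sqrt{d\,\E T^2}.
\]
Thus $\|b+b'\|_{L^2(\pi_t)}\le(2\sqrt3+1)\sqrt{\kappa\Lambda d\,\E T^2}$, and (T4) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
For $x=(x_1,\dots,x_K)$, let $|x|^2=\frac1K\sum_k\|x_k\|^2$, with the corresponding inner product. Let $\mathsf{D}(x)=(\nabla f_k(x_k))_k$ and $Jx=\bar x+(1-B)x^\perp$. A single vector is identified with $K$ copies of itself, so $J$ is an orthogonal projection that fixes single vectors. In Steps 1--4 we assume $L\tau\le1$ and use the construction of Lemma~\ref{le:couple}.

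\emph{Step 1: A stationary reference system.} Let
\[
w^+=(1-B)(w+\sqrt{2\eta}\,\xi^\perp),
\]
started independently from its stationary law. Then $\bar w=0$. Each $w_k$ has the law of $\sqrt{2T}g$, where $T=\eta(1-1/K)N$ and $\Pr(N=i)=pq^i$ for $i\ge0$. In particular, $\E T\le q\tau$ and $\E T^2\le2q\tau^2$. With $\tilde f$ as in Lemma~\ref{le:smooth}, let
\[
Y^+=Y-\tfrac\eta K\nabla\tilde f(Y)+\nu\xi',\qquad y=Y+w,
\]
where $Y^{[0]}$ has the invariant law $\hat\pi$ and is optimally coupled with $\theta^{[0]}$. By (T1) and Lemma~\ref{le:smooth},
\begin{equation}\label{eq:ref}
W_2^2(\hat\pi,\pi)\lesssim\cE_1+\cE_2 .
\end{equation}
The process $(Y,Z')$ is driven by $(g',u)$, and $w$ is driven by $(B,\xi^\perp)$. They are therefore independent, and $(Y,Z',w)$ is a stationary Markov chain with respect to $(\cG_s)$.

Put $\gamma=\nabla\tilde f(Y)/K$. For every fixed $x$, stationarity of $\E\|Y-x\|^2$ gives $2\E\langle\gamma,Y-x\rangle=\eta\E\|\gamma\|^2+2d/K$. When $x$ minimizes $\tilde f$, co-coercivity gives $\|\gamma\|^2\le L\langle\gamma,Y-x\rangle$. Hence $\E\langle\gamma,Y-x\rangle\le2d/K$ for all $x$. Using co-coercivity again,
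\[
\E|\mathsf{D}(y)-\mathsf{D}(\theta^*)|^2\le L\,\E\langle\gamma,Y-\theta^*\rangle+L\,\E\langle\mathsf{D}(y)-\mathsf{D}(Y),w\rangle\le\frac{2Ld}K+2L^2dq\tau .
\]
It follows that
\begin{equation}\label{eq:grad}
\E|\mathsf{D}(y)|^2\lesssim G_*^2+L^2dq\tau .
\end{equation}

\emph{Step 2: Fluctuations of the averaged gradient.} Let $\phi=\overline{\mathsf{D}(y)}-\gamma$. It is centered given $Y$, and $\E\|\phi\|^2\le L^2\E|w|^2\le2L^2dq\tau$. The kernel of $w$ has the form $\mathcal P\psi=p\,\psi(0)+q\,\mathcal Q\psi$ for a Markov kernel $\mathcal Q$. Under the stationary law,
\[
\Var(\mathcal P\psi)\le q^2\,\E\,\mathcal Q(\psi^2)\le q\,\E\,\mathcal P(\psi^2)=q\,\E\psi^2 .
\]
So $\mathcal P$ has norm at most $\sqrt q$ on centered functions. Conditioning on the path of $(Y,Z')$ gives $\|\E[\phi^{[j]}|\cG_s]\|_{L^2}\le q^{(j-s)/2}\|\phi\|_{L^2}$ for $j\ge s$. Define
\[
\chi^{[s]}=\sum_{j\ge s}\E[\phi^{[j]}|\cG_s],\qquad M_2=\chi^+-\E[\chi^+|\cG_s].
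\]
Then $\phi=M_2+\chi-\chi^+$ and $\|\chi\|_{L^2}\le2\|\phi\|_{L^2}/p$. By stationarity, $\E\|M_2\|^2=\E\|\chi\|^2-\E\|\chi-\phi\|^2\le4\E\|\phi\|^2/p$. Since $L\tau\le1$, we obtain
\begin{equation}\label{eq:chi}
\kappa\eta^2\E\|\chi\|^2+\frac\eta\mu\E\|M_2\|^2\le16\,\kappa q\tau d\,L\tau\lesssim\cE_2 .
\end{equation}

\emph{Step 3: Remaining client drift.} Let $r^{[0]}=w^{[0]}$ and
\begin{equation}\label{eq:r}
r^+=(1-B)\big(r+\eta(\mathsf{D}(y)+\zeta)^\perp\big).
\end{equation}
A term created at iteration $j$ survives until iteration $s$ with probability $q^{s-j}$, independently of its value. Apply Minkowski's inequality to the gradient terms and orthogonality to the mini-batch terms. This gives
\begin{equation}\label{eq:rb}
\E|r^{[s]}|^2\lesssim q^s\,dq\tau+q\tau^2\E|\mathsf{D}(y)|^2+q\tau\eta\sigma^2\lesssim q^s\,dq\tau+\cE_2/\kappa,
\end{equation}
where the last step uses \eqref{eq:grad}.

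\emph{Step 4: Contraction.} The two systems satisfy
\begin{align*}
\theta^+&=J\big[\theta-\eta\mathsf{D}(\theta)-\eta\zeta^\perp+\sqrt{2\eta}\,\xi^\perp\big]+\nu\big(\sqrt{1+B\delta}\,\xi+V\big),\\
y^+&=J\big[y-\eta\mathsf{D}(y)+\eta\mathsf{D}(y)^\perp+\sqrt{2\eta}\,\xi^\perp\big]+\eta\phi+\nu\xi'.
\end{align*}
Set $Q=r+\nu\rho-\eta\chi$, $M=\nu M_1-\eta M_2$ and $U=\theta-y+Q$. By \eqref{eq:dec} and \eqref{eq:r},
\[
U^+=J\big[U-\eta(\mathsf{D}(\theta)-\mathsf{D}(y))+M\big].
\]
In the bracket, $M$ is centered given $\cG_s$ and the rest is $\cG_s$-measurable. Since $J$ does not increase norms, \eqref{eq:step} gives
\[
\E|U^+|^2\le(1-\eta\mu)\E|U|^2+\eta L\,\E|Q|^2+\E\|M\|^2 .
\]
Moreover, $U^{[0]}=\theta^{[0]}-Y^{[0]}-\eta\chi^{[0]}$ and $\bar\theta-Y=\bar U-\nu\rho+\eta\chi$. We sum the recursion and insert Lemma~\ref{le:couple}, \eqref{eq:ref}, \eqref{eq:chi} and \eqref{eq:rb}. The transient part of \eqref{eq:rb} contributes $\eta L\sum_jq^j\,dq\tau=L\tau\,dq\tau\le\cE_2$. With $l=\min\{1,L\tau\}$, the result is
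\begin{equation}\label{eq:almost}
W_2^2(\pi^{[s]},\pi)\lesssim(1-\eta\mu)^sW_2^2(\pi^{[0]},\pi)+\frac{d\bar\Phi}{K\mu}+\cE_1+\cE_2+\frac{l\,(d\bar x+\eta\sigma^2)}{K\mu}.
\end{equation}

\emph{Step 5: The case $L\tau>1$.} Work directly with \eqref{eq:rec}. Take $w=0$, $\tilde f=f$, $\xi'=\xi$ and $\rho=\chi=M_2=0$. Then \eqref{eq:ref} holds by (T1), which extends to Lipschitz gradients by mollification, and $\E|\mathsf{D}(y)|^2\lesssim G_*^2$. Now $M_1=(\sqrt{1+B\delta}-1)\xi+V$ has second moment at most $d\bar x+\eta\sigma^2$. Add $-\sqrt{2\eta}\,\xi^\perp$ inside the bracket in \eqref{eq:r}, so that
\[
\E|r|^2\lesssim q\tau(d+\tau G_*^2+\eta\sigma^2)=\cE_2/\kappa .
\]
The recursion for $U$ is unchanged, and it gives \eqref{eq:almost} with $l=1$.

\emph{Step 6: Absorbing the last term.} For $l\le1$ and $x\ge0$ we have $lx\le l^2+\min\{x,x^2\}$. Applying this to $x=p\delta^{[j]}$ and to $x=\eta\sigma^2$ gives
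\[
l\,(d\bar x+\eta\sigma^2)\le2dl^2+6d\bar\Phi+\omega .
\]
Finally, $dl^2/(K\mu)$ is at most $4\cE_1$ if $p\ge1/2$, and at most $\kappa\tau dl\le2\cE_2$ otherwise. This proves \eqref{eq:main}. \hfill$\square$

\subsection{Proofs of Theorem \ref{th:loop} and Proposition \ref{pr:inc}}
Without changing the law of the protocol, write the last term of \eqref{eq:rec} as
\begin{equation}\label{eq:split}
\nu\xi+\nu\sqrt{B\delta}\,\hat\xi
\end{equation}
with independent standard Gaussians $\xi$ and $\hat\xi$. Let $(\theta',v')$ follow the same recursion without the $\hat\xi$ term, using the errors $\zeta_k$ realized in the actual run. Let $(\theta'',v'')$ omit these errors as well. All three systems share the initial particle, the schedule, $\xi$ and $\xi^\perp$. Put $\Delta_s=\max_{j\le s}\|\delta^{[j]}\|_{L^2}$. For both transmission schemes it is finite, by induction on fourth moments.

\begin{lemma}[Size of the Particles]\label{le:size}
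Let Assumptions \ref{as:f}--\ref{as:h} hold and let $\eta\le p/L$. At all iterations up to $s$ and for all $t\ge0$,
\begin{gather}
\Pr\big(\max_k\|v_k''-\theta^*\|>A_0+t\big)\le e^{-\mu t^2/4},\label{eq:tail}\\
\big\|\max_k\|v_k-v_k''\|^2\big\|_{L^2}\le\frac{64\,pd\Delta_s}{K\mu}+\frac{18\sqrt K\eta\varsigma^2}{\mu}.\label{eq:dev}
\end{gather}
The same bounds hold with $(\theta_k,\theta_k'')$ in place of $(v_k,v_k'')$.
\end{lemma}

\begin{proof}
Condition on the schedule, and let $G_0=\max_k\|\nabla f_k(\theta^*)\|$. Contraction and convexity give
\[
\|v_k''-\theta^*\|^2\le(1-\eta\mu)\|\theta_k''-\theta^*\|^2+\eta G_0^2/\mu .
\]
The noise adds at most $2\eta d$ in mean square, and averaging does not increase the largest mean square. Hence $\theta_k''-\theta^*$ and $v_k''-\theta^*$ have second moments at most $\|\theta^{[0]}-\theta^*\|^2+G_0^2/\mu^2+2d/\mu$. As functions of all the injected standard Gaussians, their norms have squared Lipschitz constant at most $2\eta\sum_{i\ge0}(1-\eta\mu)^{2i}\le2/\mu$. Gaussian concentration and a union bound prove \eqref{eq:tail}.

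For \eqref{eq:dev} we use two elementary facts. First, for fixed $x$ and centered $X$,
\[
\E\|x+X\|^4\le\|x\|^4+8\|x\|^2\E\|X\|^2+3\E\|X\|^4 .
\]
Second, suppose that $z_0=0$, $\eta\mu\le p'$ and
\begin{equation}\label{eq:z}
z_{j+1}^2\le(1-\eta\mu)z_j^2+8p'bz_j+3p'b^2 .
\end{equation}
Then $z_j\le9p'b/(\eta\mu)$ by induction, because $8/9+3/81<1$.

Take $z_j^2=\E\max_k\|\theta_k^{[j]}-\theta_k'^{[j]}\|^4$. Gradient steps contract this maximum. After an aggregation, all $K$ differences equal $\bar v-\bar v'+\nu\sqrt\delta\,\hat\xi$. So \eqref{eq:z} holds with $p'=p$ and $b=\sqrt3\,d\nu^2\Delta_s$, which gives $z_j\le32pd\Delta_s/(K\mu)$. By contraction, the same bound holds for $v-v'$.

Next take $z_{j+1}^2=\frac1K\sum_k\E\|v_k'^{[j]}-v_k''^{[j]}\|^4$. By Jensen's inequality, this dominates the same quantity for $\theta'-\theta''$ at iteration $j+1$. So \eqref{eq:z} holds with $p'=1$ and $b=\eta^2\varsigma^2$, which gives $z_j\le9\eta\varsigma^2/\mu$. Bounding the maximum by the sum and combining the two estimates proves \eqref{eq:dev}.
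\end{proof}

\begin{proof}[Proof of Theorem \ref{th:loop}]
Let $X=(\max_k\|v_k''-\theta^*\|-A_0)_+$. By \eqref{eq:delta},
\[
R^2\delta\le(3A^2+3X^2-R^2)_++3\max_k\|v_k-v_k''\|^2 .
\]
We have $\Pr(3X^2>t)\le e^{-\mu t/12}$ and $A^2\ge2/\mu$. The first term therefore has $L^2$ norm at most
\[
(3A^2-R^2)_++\frac{12\sqrt2}{\mu}e^{-\mu(R^2-3A^2)_+/24}\le12A^2e^{-\mu(R^2-3A^2)_+/24}.
\]
Together with \eqref{eq:dev}, this gives
\[
R^2\Delta_s\le12A^2e^{-\mu(R^2-3A^2)_+/24}+\frac{192\,pd}{K\mu}\Delta_s+\frac{54\sqrt K\eta\varsigma^2}{\mu}.
\]
Condition \eqref{eq:stab} says that $192pd/(K\mu)\le R^2/2$, so $\Delta_s\le\Delta$. Now apply Theorem~\ref{th:main} with $\Phi(x)\le x^2/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:inc}]
Let $H_s$ be the largest $L^4$ norm of $\max_k\|\nabla f_k(\theta_k^{[j]})+\zeta_k^{[j]}\|$ over $j\le s$. By Lemma~\ref{le:size} and $\eta L\le1$,
\[
H_s^2\lesssim L^2A_0^2+\kappa\sqrt K\varsigma^2+\kappa L\,pd\Delta_s/K .
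\]
The gradient of iteration $j$ enters $\tilde v_k^{[s]}$ with probability $q^{s-j}$, independently of its value. Hence $\max_k\|\tilde v_k^{[s]}\|$ has $L^4$ norm at most $\eta H_s/(1-q^{1/4})\le4\tau H_s$. It follows that
\[
p\Delta_s\le\frac{16p\tau^2H_s^2}{R^2}=\frac{8\tau H_s^2}{Kd\,\SNR}.
\]
For small enough $c_0$, the term containing $\Delta_s$ on the right is at most $p\Delta_s/2$. The claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
The means $m_k=\E\theta_k$ follow an affine contraction that does not involve the noise. Its fixed point satisfies
\[
\sum_k\lambda_k(m_k-c_k)=0,\qquad m_k-\bar m=-q\tau\lambda_k(m_k-c_k).
\]
Thus $m_k-c_k=(\bar m-c_k)/(1+q\tau\lambda_k)$, and so $\E\bar\theta^{[s]}\to\theta_\tau$.

Condition on the whole schedule. By linearity, $\bar\theta^{[s]}$ is a constant plus orthogonal contributions from the noises $\zeta^{[j]}$, $\xi^{\perp[j]}$ and $\nu\sqrt{1+B^{[j]}\delta^{[j]}}\,\xi^{[j]}$. The coefficient of the last of these is a product with one factor for each stretch between aggregations. A stretch of $i$ steps contributes
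\[
\frac1K\sum_k(1-\eta\lambda_k)^i\ge(1-\eta\bar\lambda)^i .
\]
The lengths add up to $s-1-j$ for $\bar\theta^{[s]}$, and to $s-j$ for $\bar v^{[s]}$. With $\gamma=(1-\eta\bar\lambda)^2$, we obtain
\begin{equation}\label{eq:var}
\E\|\bar\theta^{[s]}-\E\bar\theta^{[s]}\|^2\ge\Sigma_s:=\nu^2d\sum_{j<s}\gamma^{s-1-j}\big(1+p\,\E\delta^{[j]}\big),\qquad \E\|\bar v^{[s]}\|^2\ge\gamma\Sigma_s .
\end{equation}
Since $\nu^2/(1-\gamma)=1/(K\bar\lambda(1-\eta\bar\lambda/2))$,
\[
\liminf_s\Sigma_s\ge\frac d{K\bar\lambda}\Big(1+p\underline\delta+\frac{\eta\bar\lambda}2\Big).
\]
The squared $W_2$ distance is at least the squared distance between the means plus the squared difference between the square roots of the total variances. This proves (a).

For (b), rule \eqref{eq:delta} gives $1+p\delta^{[s]}\ge p\|\bar v^{[s]}\|^2/R^2$. As $\nu^2d/R^2=1/(K^2\SNR)$, \eqref{eq:var} implies
\[
\Sigma_{s+1}\ge\gamma\Big(1+\frac{p}{K^2\SNR}\Big)\Sigma_s .
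\]
For $\eta\bar\lambda\le1/2$ we have $1/\gamma\le1+6\eta\bar\lambda$, so the factor exceeds one. \hfill$\square$

\subsection{Proof of Theorem \ref{th:floor}}
Here $c,c',C,C'$ are positive model constants. Put $x=\eta\,\SNR$ and $t=p\sqrt{\SNR}$, so that $R^2=2Kdx$. We use
\begin{equation}\label{eq:log}
\frac t{1+t}\le\log(1+t)\le\frac t{\sqrt{1+t}} .
\end{equation}

\emph{Upper bound.} Suppose that $L\tau\le1$ and that \eqref{eq:stab} holds. Then $\cE_1+\cE_2=O(\tau^2)$. Since $p/R^2\le K\mu/(384d)$, the mini-batch part of $p\Delta$ is $O(\eta)$. Theorem~\ref{th:loop} thus gives
\[
\limsup_sW_2(\pi^{[s]},\pi)\le C\Big(\tau+\frac{p\,e^{-cx}}x\Big)=\frac{C}{p\,\SNR}\Big(x+\frac{t^2e^{-cx}}{x}\Big).
\]
Choose $x=(2/c)\log(1+t)$. By \eqref{eq:log}, the last bracket is at most $(2/c+c/2)\log(1+t)$. For this choice,
\[
\tau\le\frac{2}{c\sqrt{\SNR}},\qquad \frac xp\ge\frac2c\log(1+\sqrt{\SNR}),
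\]
the second inequality by concavity. Both suppositions therefore hold above an SNR level $S_0$ that does not depend on $p$.

\emph{Lower bound.} In the stated model,
\[
\theta_\tau=c_1\Big(1+(K-1)\frac\mu L\cdot\frac{1+q\tau L}{1+q\tau\mu}\Big)^{-1},
\]
and $\theta^*$ is the value at $q\tau=0$. Hence $\|\theta_\tau-\theta^*\|\ge c\min\{1,q\tau\}$. Since $q\tau+\eta=\tau$, Theorem~\ref{th:lower}(a) yields
\begin{equation}\label{eq:low}
\liminf_sW_2(\pi^{[s]},\pi)\ge c'\min\{1,\tau+p\underline\delta\}.
\end{equation}

To bound $\underline\delta$, use the form \eqref{eq:split}. Take the conditional mean of $\bar v^{[s]}$ given the schedule and all the $\xi^{[j]}$. The other noises drop out by linearity. Given the schedule, this conditional mean is an isotropic Gaussian. By the coefficient bound behind \eqref{eq:var}, its variance per coordinate is at least $\nu^2\sum_{i=1}^s\gamma^i$. For large $s$ this exceeds
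\[
\sigma_0^2=\frac{(1-\bar\lambda/L)^2}{K\bar\lambda}>0 .
\]
Now $R^2\delta^{[s]}\ge(\|\bar v^{[s]}\|^2-R^2)_+$, which is an even convex function of $\bar v^{[s]}$. By Jensen's inequality and symmetry, with a scalar $g\sim\cN(0,1)$,
\[
R^2\underline\delta\ge\E(\sigma_0^2g^2-R^2)_+\ge\sigma_0^2\Pr\big(g^2\ge1+R^2/\sigma_0^2\big)\ge c\,e^{-R^2/\sigma_0^2}.
\]
Therefore $\tau+p\underline\delta$ is at least a model constant times
\[
\frac1{p\,\SNR}\Big(x+\frac{t^2e^{-C'x}}x\Big).
\]
If $x\ge\log(1+t)/C'$, the first term in the bracket is large enough. Otherwise, by \eqref{eq:log}, the second term is at least
\[
\frac{C't^2}{(1+t)\log(1+t)}\ge C'\log(1+t).
\]
Finally, $\log(1+t)/(p\,\SNR)\le\SNR^{-1/2}\le1$, so the minimum in \eqref{eq:low} affects only the constant. The bound holds for every $\eta\le1/L$, which completes the proof. \hfill$\square$

\end{document}
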